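# A Direct Proof of the Learning Property of Componentwise Hölder Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the learning theorem for componentwise Hölder kinky inference, due to Manzano, Muñoz de la Peña, Calliess, and Limon. The constraint used to fit the parameters forces certain boxes around the measured outputs to intersect, and the prediction is the center of their intersection. The error bound follows at once, with its original constants and without lemmas on the continuity or the sample consistency of the predictor. A case study shows that the bound is attained.**

***Index Terms*—Error bounds, Hölder continuity, kinky inference, learning-based control, set membership.**

## I. Introduction

A learned model can be used in robust model predictive control (MPC) if its error can be bounded. Lipschitz interpolation [2] and nonlinear set membership [3] obtain such a bound from a known Lipschitz constant. Each sample confines the unknown value to an interval, and the prediction is the midpoint of the intersection of these intervals.

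When the constant is fitted to data, it may be too small, and the intervals may miss the true value. Calliess [4] handled this case for *kinky inference* by proving that the predictor is Hölder continuous and nearly reproduces the samples [4, Lemmas 2.6 and 2.7]. Manzano *et al.* [1] introduced *componentwise Hölder kinky inference* (CHoKI), which has one constant and one exponent for each input–output pair. They proved its central guarantee [1, Theorem 2] by the same route. They propagate Hölder continuity through sums, minima, and maxima [1, Lemma 1], derive four one-sided estimates at each sample [1, Lemma 6], and combine the two through the prediction at a nearby sample.

A direct estimate appears in the proof of [5, Theorem 4] by Huang, Roberts, and Calliess. However, that estimate needs a constant at least as large as the true one, which CHoKI does not ensure.

The aim of this article is to prove [1, Theorem 2] without either lemma. The intervals need not contain the true value. It is enough that, once widened by half the fitting tolerance, they meet one another, and this follows from the fitting constraint in one line. The predictor is then evaluated only at the query.

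The ingredients are classical. Pairwise intersection of intervals is the standard mechanism for extending Lipschitz functions; see McShane [6], Whitney [7], and Aronszajn and Panitchpakdi [8]. Intervals widened by a noise bound appear in [3] and [4]. The comparison of costs that bounds the fitted constants is that of [1]. The contribution here is to apply the intersection argument to the fitting constraint, where it replaces both lemmas. No result of these references is used in the proofs.

*Notation:* Absolute values, inequalities, minima, and maxima of vectors are taken entry by entry, unless stated otherwise. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. A pair $\Theta=\{\mathcal L,\mathcal P\}$ always consists of $n_y\times n_w$ matrices of Hölder constants $\mathcal L_{mk}\ge0$ and exponents $0<\mathcal P_{mk}\le1$.

## II. Learning With Fitted Hölder Parameters

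Let $\mathcal W\subset\mathbb R^{n_w}$ be compact, and let $f:\mathcal W\to\mathbb R^{n_y}$ be the target. The data set $\mathcal D$ consists of $N_{\mathcal D}\ge1$ samples $(w_i,\tilde y_i)$, with $w_i\in\mathcal W$ and

$$|\tilde y_i-f(w_i)|\le\bar{\mathfrak e}. \tag{1}$$

### A. The CHoKI Predictor

The definitions in this subsection follow [1]. For a vector $v\ge0$, let

$$\mathfrak d_{\mathcal L}^{\mathcal P}(v)=\Big(\sum_{k=1}^{n_w}\mathcal L_{mk}\,v_k^{\mathcal P_{mk}}\Big)_{m=1}^{n_y}.$$

This map is nondecreasing in $v$ and additive in $\mathcal L$.

*Definition 1 (Hölder pair):* The pair $\Theta_f=\{\mathcal L_f,\mathcal P_f\}$ is a Hölder pair of $f$ if

$$|f(w)-f(w')|\le\mathfrak d_{\mathcal L_f}^{\mathcal P_f}(|w-w'|),\quad\forall w,w'\in\mathcal W. \tag{2}$$

The prediction at $w$ with parameters $\Theta=\{\mathcal L,\mathcal P\}$ is

$$\hat{\mathfrak f}(w)=\tfrac12\min_i\big(\tilde y_i+\mathfrak d_{\mathcal L}^{\mathcal P}(|w-w_i|)\big)+\tfrac12\max_i\big(\tilde y_i-\mathfrak d_{\mathcal L}^{\mathcal P}(|w-w_i|)\big). \tag{3}$$

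Given a tolerance $\lambda\in\mathbb R^{n_y}$, a weight $\tau>0$, and a prior guess $\mathcal L_0$, the parameters are chosen to solve

$$\min_\Theta\ g(\Theta)+\tau\|\mathcal L-\mathcal L_0\|_1 \tag{4a}$$

$$\text{s.t. }\ |\tilde y_i-\tilde y_j|\le\mathfrak d_{\mathcal L}^{\mathcal P}(|w_i-w_j|)+\lambda\quad\text{whenever }w_i\ne w_j. \tag{4b}$$

The cost $g$ may depend on $\mathcal D$ and on validation data. As in [1], it is required to satisfy $0\le g\le\bar g$, with $\bar g$ independent of the amount of data.

*Definition 2 (Covering radius):* A vector $\mathcal R_{\mathcal D}$ is a covering radius if every $w\in\mathcal W$ has a sample $w_i$ with $|w-w_i|\le\mathcal R_{\mathcal D}$.

In [1], the radius is written $\max_w\min_i|w-w_i|$, and in the proof given there the minimum selects a sample closest to $w$. The resulting vector is a covering radius, whichever norm is used to select that sample. Other readings of this expression are discussed in Remark 1.

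### B. The Learning Theorem

*Theorem 1:* Let $\lambda\ge2\bar{\mathfrak e}$, let $\{\mathcal L_f,\mathcal P_f\}$ be a Hölder pair of $f$, and let $\{\mathcal L,\mathcal P\}$ solve (4). Then $\mathcal L$ is bounded, with

$$\|\mathcal L-\mathcal L_0\|_1\le\|\mathcal L_f-\mathcal L_0\|_1+\bar g/\tau. \tag{5}$$

Moreover, for every $w\in\mathcal W$ and every sample $w_i$,

$$|f(w)-\hat{\mathfrak f}(w)|\le\mathfrak d_{\mathcal L_f}^{\mathcal P_f}(|w-w_i|)+\mathfrak d_{\mathcal L}^{\mathcal P}(|w-w_i|)+\frac\lambda2+\bar{\mathfrak e}. \tag{6}$$

In particular, if $\mathcal P_f=\mathcal P$, then for every covering radius,

$$|f(w)-\hat{\mathfrak f}(w)|\le\mathfrak d_{\mathcal L_f+\mathcal L}^{\mathcal P}(\mathcal R_{\mathcal D})+\frac\lambda2+\bar{\mathfrak e}. \tag{7}$$

The proof is given in the appendix. The boundedness of $\mathcal L$ and the estimate (7) together are [1, Theorem 2]. The estimate (6) is more general, since it is local and allows the fitted exponents to differ from those of $f$.

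*Remark 1:* One may instead rank the vectors $|w-w_i|$, for each output, by the corresponding entry of $\mathfrak d_{\mathcal L_f+\mathcal L}^{\mathcal P}$. That version of (7) follows by minimizing (6) over $i$ and then maximizing over $w$. The minimum defining the radius cannot be taken separately in each input coordinate, because (7) would then be false (see Example 2).

*Remark 2:* The proofs of (6) and (7) use only that $\Theta$ is feasible. They therefore also cover suboptimal feasible solutions and the choice $\tau=0$. A bound on all optimal $\mathcal L$ does require $\tau>0$. For instance, if $f=0$ and there is no noise, every $\mathcal L$ is feasible and predicts perfectly.

*Remark 3:* For a fixed Hölder pair of $f$, the right-hand side of (5) does not depend on the data. Hence (6), applied at a closest sample, gives a uniform error bound that tends to $\lambda/2+\bar{\mathfrak e}$ as $\mathcal R_{\mathcal D}\to0$, provided that the fitted exponents stay bounded away from zero.

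## III. Error Bound for Robust MPC

Consider a plant $y(k+1)=f(w(k))+e(k)$, where $w(k)\in\mathcal W$ collects the state and the control input, and $|e(k)|\le\bar{\mathfrak e}$.

*Corollary 1:* Under the hypotheses of (7),

$$|y(k+1)-\hat{\mathfrak f}(w(k))|\le\mu:=\mathfrak d_{\mathcal L_f+\mathcal L}^{\mathcal P}(\mathcal R_{\mathcal D})+\frac\lambda2+2\bar{\mathfrak e}.$$

*Proof:* Add $|e(k)|\le\bar{\mathfrak e}$ to (7). ■

A bound of this kind is required in [1, Assumption 2], which is where the learning theorem enters the design of the controller. The subsequent stability analysis in [1] is a separate matter and is not revisited here.

## IV. Case Study

The first example shows that the short argument loses nothing in the constants.

*Example 1:* Take scalar inputs and outputs, with unit exponents. Let $0\le L<L_f$ and $\lambda\ge2\bar{\mathfrak e}$, and choose $T\ge2$ such that $(L_f-L)T\ge2L_f+\lambda+\bar{\mathfrak e}$. On $\mathcal W=\{0,1,T\}$, define

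$$f(0)=-\bar{\mathfrak e},\qquad f(1)=-L_f-\bar{\mathfrak e},\qquad f(T)=LT+\lambda.$$

The choice of $T$ makes $f$ Lipschitz with constant $L_f$. The samples $(0,0)$ and $(T,LT+\lambda)$ satisfy (1), and $\mathcal R_{\mathcal D}=1$. If $g$ is constant and $\mathcal L_0=L$, then $\{L,1\}$ solves (4).

At $w=1$, the minimum in (3) is $L$ and the maximum is $L+\lambda$. Thus

$$|f(1)-\hat{\mathfrak f}(1)|=L_f+L+\frac\lambda2+\bar{\mathfrak e},$$

and (7) holds with equality.

The second example shows that the radius must refer to a single sample for each query.

*Example 2:* Let $f(a,b)=a-b$ on $[0,1]^2$, so that $\mathcal L_f=\mathcal P_f=[1\ \ 1]$. Sample it without noise at $(0,0)$, $(\frac12,\frac12)$, and $(1,1)$. All measured outputs vanish, so $\hat{\mathfrak f}=0$ for every $\Theta$. With $\lambda=0$, $\mathcal L_0=0$, and any cost that depends only on the predictions, the pair $\{0,\mathcal P_f\}$ solves (4).

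Minimizing over the samples separately in each coordinate would give the radius $(\frac14,\frac14)$, and hence the bound $\frac12$ in (7). The actual error at $(1,0)$ is $1$.

## Appendix

*Proof of Theorem 1:* Write $\rho(w,w')=\mathfrak d_{\mathcal L}^{\mathcal P}(|w-w'|)$, and define $\rho_f$ likewise from $\Theta_f$. The map $\rho$ satisfies the triangle inequality, since $t\mapsto t^p$ is increasing and subadditive on $[0,\infty)$ for $0<p\le1$.

By (1), (2), and $\lambda\ge2\bar{\mathfrak e}$, we have $|\tilde y_i-\tilde y_j|\le\rho_f(w_i,w_j)+\lambda$ for all $i,j$. Thus $\Theta_f$ is feasible, and the inequality in (4b) also holds when $w_i=w_j$. Comparing the costs of $\Theta$ and $\Theta_f$ gives

$$\tau\|\mathcal L-\mathcal L_0\|_1\le\bar g+\tau\|\mathcal L_f-\mathcal L_0\|_1,$$

which is (5).

Now fix $w$ and set $r_i=\rho(w,w_i)+\lambda/2$. By (4b) and the triangle inequality, $\tilde y_i-\tilde y_j\le r_i+r_j$ for all $i,j$. Equivalently,

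$$\max_i(\tilde y_i-r_i)\le\min_j(\tilde y_j+r_j).$$

By (3), $\hat{\mathfrak f}(w)$ is the average of these two sides, because the terms $\pm\lambda/2$ cancel. It therefore lies between them, so that

$$|\hat{\mathfrak f}(w)-\tilde y_i|\le r_i\quad\text{for every }i.$$

By (1) and (2), we also have $|f(w)-\tilde y_i|\le\rho_f(w,w_i)+\bar{\mathfrak e}$. Adding the two estimates gives (6), and choosing $i$ with $|w-w_i|\le\mathcal R_{\mathcal D}$ gives (7). ■
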